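\documentclass{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem*{lemma}{Lemma}

\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\ip}[1]{\langle#1\rangle}
\DeclareMathOperator{\tr}{tr}

\title{Tight designs minimize the contrastive loss}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
  We study the expected contrastive loss of a batch of $n$ independent unit vectors in $\RR^d$ as a function of their law. The batch size selects an integer $t \sim \log_2 n$, and we prove that at high temperature the minimizers are exactly the tight spherical $t$-designs whenever these exist. For example, if $d=24$, $n=1024$ and the temperature is at least $1$, optimal features collapse onto the $196560$ shortest vectors of the Leech lattice. We also describe the high temperature limit in every dimension and show that the uniform measure, which is optimal for $n=\infty$, is never optimal for finite $n$.
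\end{abstract}
\maketitle

\section{Introduction and Results}
\subsection{Introduction}
This note is about the minimization problem
\begin{equation}\label{eq:main}
  \min_{\mu} \mc{E}(\mu) := \min_{\mu}\; \EE \log \Bigl( 1 + \sum_{j=1}^{n-1} e^{\alpha (\ip{X, Y_j} - 1)} \Bigr),
\end{equation}
where $\mu$ ranges over the probability measures on the unit sphere $\Sph^{d-1} \subset \RR^d$ and $X, Y_1, \dots, Y_{n-1}$ are independent with law $\mu$. Throughout, $d \geq 2$, the integer $n \geq 2$ is the batch size, $1/\alpha>0$ is the temperature and $\sigma$ is the uniform probability measure. Minimizers exist by compactness, and our aim is to identify them.\\

The problem comes from contrastive learning \cite{oord,chen}. An encoder maps two views of a data point to features $X, X^+$ with a common law $\mu$, and the InfoNCE loss is \eqref{eq:main} with $\ip{X,X^+}$ in place of the $1$ in the exponent. This loss is at least $\mc{E}(\mu)$, with equality exactly for aligned encoders, those with $X = X^+$. If some aligned encoder has law $\sigma$, then composing it with measurable maps produces every law, so \eqref{eq:main} describes the optimal unconstrained encoders. Wang \& Isola \cite{wang} proved that $\sigma$ minimizes the limiting functional as $n \to \infty$, and they state the same for $n=2$. The problem for a finite batch has remained open. Koromilas et al.\ \cite[Tables 1 and 2]{koromilas}, who treat a single batch with $n \leq d+1$ as well as the limit $n\to\infty$, list its minimizer as unknown.

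Our starting point is the work of Lu \& Steinerberger \cite{lu} on the same loss for a fixed list of $n$ points. They obtain the simplex from two applications of Jensen's inequality. They also expand the loss in $\alpha$ and observe that the first order asks for mean zero and the second for a small frame potential \cite{benedetto}. For \eqref{eq:main} this hierarchy can be followed through all orders. Each order forces one more moment of $\mu$ to agree with that of $\sigma$, until a coefficient turns negative. That order pushes $\mu$ as far from $\sigma$ as the earlier ones allow.

\subsection{Tight designs as minimizers.}
The coefficients in question are
$$ \kappa_l(b) = \frac{\mathrm{d}^l}{\mathrm{d}u^l} \log(b + e^u) \Big|_{u=0}, \qquad b = n-1.$$
For $n \geq 3$, let $t = t(n)$ be the integer with $\kappa_1, \dots, \kappa_t > 0 > \kappa_{t+1}$, and put $t(2) = 3$. We show in Section~\ref{sec:signs} that $t(n)$ exists and that $t(n) \sim \log_2 n$.

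A probability measure is a \emph{weighted $t$-design} if it agrees with $\sigma$ on polynomials of degree at most $t$. A finite set is a $t$-design if its uniform measure has this property. By a theorem of Delsarte, Goethals \& Seidel \cite{dgs}, a $t$-design has at least
\begin{equation}\label{eq:dgs}
\binom{d+k-1}{k} + \binom{d+k-2}{k-1} \quad (t = 2k), \qquad 2\binom{d+k-1}{k} \quad (t = 2k+1)
\end{equation}
points, and it is called \emph{tight} in the case of equality.

\begin{theorem}\label{thm:tight}
  For every $n \geq 2$ there is $\alpha_0(n) > 0$ such that the following holds for $0<\alpha \leq \alpha_0(n)$ and all $d$. If $\Sph^{d-1}$ contains a tight $t(n)$-design, then the minimizers of \eqref{eq:main} are exactly the uniform measures on tight $t(n)$-designs. If $d=4$ and $t(n) = 11$, they are exactly the uniform measures on the vertices of regular $600$-cells. One may take $\alpha_0(2) = \frac12 \log(2+\sqrt3)$.
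\end{theorem}

Nothing in \eqref{eq:main} prescribes a number of clusters, so this is a form of neural collapse \cite{papyan} without labels. The theorem applies to the following configurations.

\begin{center}
\smallskip
\begin{tabular}{c|c|c|l}
batch size $n$ & $t(n)$ & $d$ & minimizer \\ \hline
any & & $2$ & regular polygon with $t(n)+1$ vertices \\
$2$--$4$ & $3$ & any & cross-polytope \\
$5$--$10$ & $4$ & $6,\ 22$ & Schl\"afli and McLaughlin ($27$, $275$ points) \\
$11$--$24$ & $5$ & $3$ & icosahedron \\
$11$--$24$ & $5$ & $7,\ 23$ & equiangular lines ($56$, $552$ points) \\
$53$--$110$ & $7$ & $8$ & the $240$ roots of $E_8$ \\
$53$--$110$ & $7$ & $23$ & the tight design with $4600$ points \\
$965$--$1959$ & $11$ & $4$ & $600$-cell \\
$965$--$1959$ & $11$ & $24$ & shortest vectors of the Leech lattice
\end{tabular}
\smallskip
\end{center}

The closest earlier result is due to Bilyk, Glazyrin, Matzke, Park \& Vlasiuk \cite{pframe}. They show that tight $t$-designs minimize the pair energy $\iint f(\ip{x,y}) \ud\mu \ud\mu$ if the first $t$ derivatives of $f$ are nonnegative and the next one is nonpositive, and they treat the $600$-cell for $p$-frame energies. The case $n=2$ is an instance of their theorem. We use the same Hermite interpolation, which goes back to Yudin \cite{yudin} and Cohn \& Kumar \cite{cohn}. For $n \geq 3$, however, \eqref{eq:main} is an $n$-body energy, and the error made in replacing it by a pair energy has the unfavorable sign. Our main task is to absorb this error. Optimal features for finite $n$ have also been described when the data consist of finitely many classes and the dimension is large \cite{awasthi,nguyen}; there the clusters are given in advance.

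\subsection{Other dimensions.}
Tight designs are rare. In general the high temperature limit is governed by a higher frame potential, which turns out to be maximized.

\begin{theorem}\label{thm:limit}
  Fix $n, d \geq 2$ and let $t = t(n)$. As $\alpha \to 0$, every weak limit point of minimizers of \eqref{eq:main} is a weighted $t$-design that maximizes
  $$ \iint \ip{x,y}^{t+1} \ud\mu(x) \ud\mu(y)$$
  among all weighted $t$-designs. Every such maximizer has finite support.
\end{theorem}

\subsection{The Leech lattice at temperature one.}
The proof of Theorem~\ref{thm:tight} gives no useful value of $\alpha_0(n)$ for large $n$. By sharpening the Jensen argument of \cite{lu} we can reach $\alpha = 1$, which is the loss without any temperature scaling.

\begin{theorem}\label{thm:leech}
  Let $d = 24$, $1024 \leq n \leq 1536$ and $0 < \alpha \leq 1$. Up to an orthogonal map, the unique minimizer of \eqref{eq:main} is the uniform measure on the $196560$ normalized shortest vectors of the Leech lattice.
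\end{theorem}

\subsection{The uniform measure.}
We do not identify the minimizers at low temperature, and for pairs $(n,d)$ outside Theorem~\ref{thm:tight} we only describe their limits. The natural candidate, though, can be excluded for all parameters.

\begin{prop}\label{prop:uniform}
  Let $n, d \geq 2$ and $\alpha > 0$. There is a bounded function $\phi$ of mean zero such that $\mc{E}((1+\varepsilon\phi)\sigma) < \mc{E}(\sigma)$ for all small $\varepsilon>0$.
\end{prop}

In particular, the statement for a single negative sample in \cite[Theorem 2]{wang} is incorrect. For $n=d=2$ and $\alpha = 1/2$, the square has loss $0.48864\ldots$ and the circle has loss $0.48867\ldots$. The main theorem of \cite{wang}, on $n \to \infty$, is not affected. As these numbers suggest, the gain over $\sigma$ is small, and we make no claim about what training finds.

The tables of \cite{koromilas} leave the same question open for the SimCLR loss and the decoupled losses DCL and DHEL. Alignment is again optimal; when both views of each negative sample enter the loss, this follows from $2\log(c+A+B) \geq \log(c+2A) + \log(c+2B)$. Up to an additive constant one arrives at \eqref{eq:main} with the leading $1$ replaced by $\theta = 1/2$ for SimCLR and by $\theta = 0$ for the other two. For $n \geq 4$, all four results hold for these losses with the same proofs, provided $t(n)$ is defined with $b = n-2+\theta$.

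\section{Proof of Theorem~\ref{thm:tight}}\label{sec:tight}

\subsection{The signs.}\label{sec:signs}
We have $\kappa_1 = 1/(1+b)$ and $\kappa_{l+1} = -b\,\kappa_l'(b)$. This is the recursion for the Eulerian polynomials: for $l \geq 2$,
$$ \kappa_l(b) = \frac{b\, P_l(b)}{(1+b)^l}, \qquad P_l(b) = \sum_{j=0}^{l-2} (-1)^j \genfrac{\langle}{\rangle}{0pt}{}{l-1}{j}\, b^{l-2-j}.$$
Since $\kappa_l$ vanishes at $0$ and at $\infty$, Rolle's theorem shows inductively that $P_l$ has $l-2$ simple positive zeros, which interlace those of $P_{l+1}$. Let $b_l$ be the largest one. Then $1 = b_3 < b_4 < \cdots$, and for $b_t < b < b_{t+1}$ we have $\kappa_1, \dots, \kappa_t > 0 > \kappa_{t+1}$.

The polynomial $P_l$ is monic with integer coefficients and constant term $\pm1$, so it has no rational zero $b>1$. Its zeros add up to $2^{l-1}-l$, so $\log_2 b_l \sim l$. Hence $t(n)$ is well defined and $t(n) \sim \log_2 n$. The ranges in the table come from
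\begin{gather*}
b_4 = 2+\sqrt3, \quad b_5 \approx 9.90, \quad b_6 \approx 23.20, \quad b_7 \approx 51.22, \\
b_8 \approx 109.31, \quad b_{11} \approx 963.85, \quad b_{12} \approx 1958.64.
\end{gather*}
Only the integer parts matter, and they are confirmed by a sign change of $P_l$. Each of these zeros is the largest because it exceeds half the sum of all zeros.

\subsection{Linearization.}
Let $\nu_x$ be the law of $\ip{x,Y}$ for $Y \sim \mu$. Then $\mc{E}(\mu) = \int \Lambda(\nu_x) \ud\mu(x)$, where
$$ \Lambda(\nu) = \int \log \Bigl( e^{\alpha} + \sum_{j=1}^{n-1} e^{\alpha r_j} \Bigr) \ud\nu(r_1) \cdots \ud\nu(r_{n-1}) - \alpha.$$
Let $t = t(n)$. Let $\nu_*$ be the Gauss--Radau rule ($t$ even) or the Gauss--Lobatto rule ($t$ odd) for the law of $\ip{x,Y}$ with $Y \sim \sigma$. This is a probability measure with the same moments up to order $t$, and its atoms are the zeros of a polynomial
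$$ w(r) = (1-r)(1+r)^{t - 2\lfloor t/2 \rfloor} \prod_{i=1}^{\lfloor t/2 \rfloor} (r - a_i)^2, \qquad -1 < a_i < 1.$$
Note that $w \geq 0$ on $[-1,1]$ and that its leading term is $-r^{t+1}$. We recall from \cite{dgs} that the number \eqref{eq:dgs} equals $1/\nu_*(\{1\})$, and that all inner products in a tight $t$-design are zeros of $w$.

Put $\eta_x = \nu_x - \nu_*$. Taylor's formula along the segment from $\nu_*$ to $\nu_x$ gives
\begin{equation}\label{eq:taylor}
  \Lambda(\nu_x) - \Lambda(\nu_*) = (n-1) \int g \ud\eta_x + R(x), \qquad g(r) = \EE \log(S + e^{\alpha r}),
\end{equation}
with the remainder
\begin{equation}\label{eq:R}
  R(x) = (n-1)(n-2) \int_0^1 (1-\lambda)\, \EE \iint \log(T + e^{\alpha r} + e^{\alpha r'}) \ud\eta_x(r) \ud\eta_x(r') \ud\lambda.
\end{equation}
Here $S = e^\alpha + \sum_{j=1}^{n-2} e^{\alpha r_j}$ with independent $r_j \sim \nu_*$, and $T = e^\alpha + \sum_{j=1}^{n-3} e^{\alpha r_j}$ with independent $r_j \sim \nu_* + \lambda \eta_x$.

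We measure the distance from $\mu$ to a tight design by
$$ \Delta_l = \int y^{\otimes l} \ud(\mu - \sigma)(y), \qquad D_l = \|\Delta_l\|^2, \qquad W_x = \int w \ud\nu_x, \qquad W = \int W_x \ud\mu(x).$$
For $1 \leq l \leq t$, let $\delta_l(x) = \int r^l \ud\eta_x = \ip{x^{\otimes l}, \Delta_l}$. Rotation invariance gives $\int \delta_l \ud\sigma = 0$, and therefore
\begin{equation}\label{eq:delta}
  \int \delta_l \ud\mu = D_l, \qquad \delta_l(x)^2 \leq D_l.
\end{equation}

\begin{lemma}
  We have $D_1 = \dots = D_t = W = 0$ if and only if $\mu$ is the uniform measure on a tight $t$-design. In that case $\mc{E}(\mu) = \Lambda(\nu_*)$.
\end{lemma}
\begin{proof}
  The conditions say that $\mu$ is a weighted $t$-design and that all inner products in its support are zeros of $w$. This is true of tight designs. Conversely, assume the conditions and let $x$ lie in the support. Then $\nu_x$ and $\nu_*$ live on a common set of at most $t+1$ points and share their moments up to order $t$. Thus $\nu_x = \nu_*$, and in particular $\mu(\{x\}) = \nu_*(\{1\})$.
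\end{proof}

Let $z_0, \dots, z_t$ be the zeros of $w$, repeated according to multiplicity. Hermite interpolation writes a smooth function $f$ on $[-1,1]$ as
$$ f(r) = \sum_{l=0}^t c_l(f)\, r^l - q_f(r)\, w(r), \qquad q_f(r) = f[z_0, \dots, z_t, r],$$
where the brackets denote divided differences. Consequently
\begin{equation}\label{eq:interp}
  \int f \ud\eta_x = \sum_{l=1}^t c_l(f)\, \delta_l(x) - \int q_f\, w \ud\nu_x.
\end{equation}

\subsection{Expanding in $\alpha$.}\label{sec:expand}
Let $n \geq 3$ and $\alpha \leq 1$. All implied constants below depend on $n$ alone, since $d$ enters only through the points $z_i \in [-1,1]$. By Newton's formula, $c_l(f)$ is $f[z_0, \dots, z_l]$ plus a bounded combination of divided differences of higher order. A divided difference of order $l$ is a value of $f^{(l)}/l!$.

Since $S = n-1+O(\alpha)$, we have $g^{(l)}(r) = \alpha^l(\kappa_l + O(\alpha))$ for $1 \leq l \leq t+1$. Hence
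\begin{equation}\label{eq:coeff}
 c_l(g) = \frac{\alpha^l}{l!} \bigl(\kappa_l + O(\alpha)\bigr), \qquad -q_g(r) = \frac{\alpha^{t+1}}{(t+1)!} \bigl(|\kappa_{t+1}| + O(\alpha)\bigr).
\end{equation}
We turn to the remainder. If $|f^{(l)}| \leq B\alpha^l$ for $1 \leq l \leq t+1$, then \eqref{eq:delta} and \eqref{eq:interp} give
$$ \int f \ud\eta_x = O(B\, \epsilon_x), \qquad \epsilon_x = \sum_{l=1}^t \alpha^l D_l^{1/2} + \alpha^{t+1} W_x.$$
The derivative $\partial_r^l \partial_{r'}^{l'}$ of the logarithm in \eqref{eq:R} is $O(\alpha^{l+l'})$. We can therefore apply this estimate first in $r'$ and then in $r$, and we find $R(x) = O(\epsilon_x^2)$. As $W_x$ is nonnegative and bounded,
\begin{equation}\label{eq:Rsmall}
 \int |R| \ud\mu = O\Bigl( \sum_{l=1}^t \alpha^{2l} D_l + \alpha^{2t+2}\, W \Bigr).
\end{equation}
Each quantity appears here with twice the power of $\alpha$ that it has in the linear term. Integrating \eqref{eq:taylor} against $\mu$ and using \eqref{eq:delta}--\eqref{eq:Rsmall}, we obtain, uniformly in $\mu$ and $d$,
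\begin{equation}\label{eq:expansion}
  \mc{E}(\mu) - \Lambda(\nu_*) = (n-1)\bigl(1 + O(\alpha)\bigr) \Bigl( \sum_{l=1}^t \frac{\kappa_l\, \alpha^l}{l!} D_l + \frac{|\kappa_{t+1}|\, \alpha^{t+1}}{(t+1)!} W \Bigr).
\end{equation}
The error is multiplicative and every term in the last bracket is nonnegative. For small $\alpha$ we thus have $\mc{E}(\mu) \geq \Lambda(\nu_*)$, and by the Lemma equality holds exactly for tight designs.

If $n=2$, then $R = 0$ and $w = r^2(1-r^2)$. Moreover $g^{(l)}(r) = \alpha^l \kappa_l(b)$ with $b = e^{\alpha(1-r)}$. For $e^{2\alpha} \leq 2+\sqrt3$ and $|r|<1$ this $b$ lies between $b_3$ and $b_4$, so that $g', g'', g''' > 0 > g''''$. Thus $c_1(g) = g'(0)$, $c_2(g) = g[-1,0,1]$, $c_3(g) = g[-1,0,0,1]$ and $-q_g$ are all positive. The conclusion follows from \eqref{eq:delta}, \eqref{eq:interp} and the Lemma.

\subsection{The $600$-cell.}
Let $d=4$ and $t=11$. We now take for $\nu_*$ the law of the inner product between a fixed and a random vertex of the $600$-cell. With $z = 2r$, its nine atoms are the zeros in $[-1,1]$ of
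$$ w(r) = (4+z)(4-z^2)(z^7 - 4z^5 + 4z^3 - z)^2,$$
which is nonnegative there. The zonal harmonics on $\Sph^3$ are the Chebyshev polynomials $U_l = z^l - (l-1) z^{l-2} + \binom{l-2}{2} z^{l-4} - \cdots$. It is known that $\int U_l \ud\nu_* = 0$ for $1 \leq l \leq 19$, $l \neq 12$ (see \cite{cohn}). For $13 \leq l \leq 17$ put $\delta_l(x) = \int U_l \ud\eta_x$ and $D_l = \int \delta_l \ud\mu$. The addition formula gives $\delta_l(x)^2 \leq U_l(1) D_l$, which replaces \eqref{eq:delta}.

Modulo polynomials of degree at most $10$,
$$ (z^2-4)(z^7 - 4z^5 + 4z^3 - z)^2 \equiv z^{16} - 12 z^{14} + 56 z^{12} \equiv U_{16} + 3U_{14} + 4U_{12}.$$
Since $zU_l = U_{l+1} + U_{l-1}$, it follows that, modulo polynomials of degree at most $11$,
\begin{equation}\label{eq:cell}
  -16\, U_{12} \equiv w + 7U_{13} + 12 U_{14} + 4U_{15} + 4U_{16} + U_{17}.
\end{equation}
Suppose that $|f^{(l)}| \leq B\alpha^l$ for $1 \leq l \leq 16$. Interpolating $f$ at the $16$ zeros of $w$ in $[-1,1]$, counted with multiplicity, leaves an error $O(B\alpha^{16})\,w$. We write the interpolant in the basis $1, r, \dots, r^{11}, U_{12}, \dots, U_{15}$ and eliminate $U_{12}$ by \eqref{eq:cell}. The result is
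$$ f = \sum_{l=0}^{11} c_l\, r^l + \sum_{l=13}^{17} c_l\, U_l - q\, w, \qquad c_l = O(B\alpha^{\min(l,12)}) \ \ (l \geq 1), \quad q = O(B\alpha^{12}).$$
For $f = g$, the coefficients $c_1, \dots, c_{11}$ still satisfy \eqref{eq:coeff}. The eliminated coefficient of $U_{12}$ is a positive multiple of $\alpha^{12}(\kappa_{12} + O(\alpha))$, and $\kappa_{12} < 0$. By \eqref{eq:cell}, each of $c_{13}, \dots, c_{17}$ and $-q$ is then at least a positive constant times $\alpha^{12}$ for small $\alpha$.

The remainder is absorbed as in Section~\ref{sec:expand}. We get $\mc{E}(\mu) \geq \Lambda(\nu_*)$, which is the loss of the $600$-cell, and equality forces $D_1 = \dots = D_{11} = W = 0$. The proof of the Lemma shows that $\mu$ is then uniform on an $11$-design with $120$ points. The $600$-cell is the only such design \cite{boyvalenkov}. \qed

\section{Proof of Theorem~\ref{thm:limit}}
\begin{proof}
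We return to the notation of \eqref{eq:expansion}. On weighted $t$-designs, $W$ equals a constant minus $\iint \ip{x,y}^{t+1} \ud\mu \ud\mu$. For $n=2$ the first claim therefore follows from Theorem~\ref{thm:tight}, since cross-polytopes have $W=0$. For $n \geq 3$, we compare a minimizer $\mu_\alpha$ with an arbitrary weighted $t$-design $\mu'$ in \eqref{eq:expansion}. This yields
$$ D_l(\mu_\alpha) = O(\alpha) \quad (l \leq t), \qquad W(\mu_\alpha) \leq (1 + O(\alpha))\, W(\mu').$$
Both $D_l$ and $W$ are weakly continuous, and the first claim follows.

Now let $\mu$ be a maximizer, and let $V_k \subset L^2(\mu)$ be the space of polynomials of degree at most $k$. If $\phi \in V_{t+1}$ is orthogonal to $V_t$, then $(1 \pm \varepsilon\phi)\mu$ are weighted $t$-designs for small $\varepsilon$. The maximized quantity is $\|\int y^{\otimes (t+1)} \ud\mu\|^2$, so strict convexity of the squared norm forces $\int y^{\otimes (t+1)} \phi \ud\mu = 0$. Hence $\phi = 0$ in $L^2(\mu)$, and $V_{t+1} = V_t$. Multiplying by coordinates gives $V_k = V_t$ for all $k \geq t$. Thus $L^2(\mu)$ has finite dimension and the support of $\mu$ is finite.
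\end{proof}

\section{Proof of Theorem~\ref{thm:leech}}
\subsection{Outline.}
Let $\mu$ be a minimizer and put $m = n-2 \in [1022, 1534]$. We use \eqref{eq:taylor}--\eqref{eq:interp} with $t=11$. The shortest vectors of the Leech lattice form a tight $11$-design, and their inner products give
$$ w(r) = r^2(1-r^2)\bigl(r^2 - \tfrac14\bigr)^2 \bigl(r^2 - \tfrac1{16}\bigr)^2 \in [0,1].$$
Set $\beta_l = 0.94$ for $l \leq 4$, $\beta_l = 0.33$ for $5 \leq l \leq 10$, $\beta_{11} = 0.01$, $\beta_{12} = 0.05$, and
$$ \mc{D} = \sum_{l=1}^{11} \beta_l \frac{\alpha^l}{l!} D_l + \beta_{12} \frac{\alpha^{12}}{12!} W.$$
We will establish the two inequalities
\begin{equation}\label{eq:goal}
  (n-1) \iint g \ud\eta_x \ud\mu(x) \geq 0.97\, \mc{D}, \qquad \int |R| \ud\mu \leq 0.85\, \mc{D}.
\end{equation}
They imply $0 \geq \mc{E}(\mu) - \Lambda(\nu_*) \geq 0.12\, \mc{D}$. By the Lemma, $\mu$ is uniform on a tight $11$-design in $\Sph^{23}$. Such a design is unique up to isometry by a theorem of Bannai \& Sloane \cite{bannai}.

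\subsection{Jensen's inequality, twice.}
We first bound $v = \int y \ud\mu$ and $\Sigma = \int y y^{\top} \ud\mu$. We follow \cite{lu}, but keep the variance in the first use of Jensen's inequality. Let $\bar r$ and $V \leq 1$ be the empirical mean and variance of the $n-1$ numbers $r_j = \ip{X, Y_j}$. We have $e^u \geq 1 + u + 0.28u^2$ for $u \geq -2$, and $\log(1+0.28y) \geq 0.24y$ for $0 \leq y \leq 1$. Therefore
$$ \frac{1}{n-1} \sum_{j=1}^{n-1} e^{\alpha r_j} \geq e^{\alpha \bar r}(1 + 0.28\,\alpha^2 V) \geq \exp(\alpha \bar r + 0.24\, \alpha^2 V).$$
The function $\psi(u) = \log(1 + (n-1)e^{u-\alpha})$ is convex and strictly increasing, so
$$ \psi\bigl( \alpha \|v\|^2 + 0.24\, \alpha^2\, \EE V \bigr) \leq \mc{E}(\mu) \leq \mc{E}(\sigma) \leq \psi(\alpha^2/48).$$
The last step uses the concavity of the logarithm and $\int e^{\alpha\ip{x,y}} \ud\sigma(y) \leq e^{\alpha^2/(2d)}$. Now
$$ 0 \leq \EE V = \frac{n-2}{n-1} \bigl( \tr \Sigma^2 - \ip{v, \Sigma v} \bigr), \qquad \ip{v, \Sigma v} \leq \|v\|^2.$$
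Since $\alpha \leq 1$, we conclude that $\|v\|^2 \leq 1/48$ and that the frame potential $\tr \Sigma^2$ is at most $0.09$. In particular the eigenvalues of $\Sigma$ are at most $0.3$. Regarding $\Delta_l$ as a linear map from $\RR^d$ to tensors of order $l-1$, we have $|\delta_l(x)| \leq \|\Delta_l x\|$. Altogether,
\begin{equation}\label{eq:apriori}
  \|v\| \leq 0.145, \qquad \int \delta_l^2 \ud\mu \leq 0.3\, D_l \quad (1 \leq l \leq 11).
\end{equation}

\subsection{Interpolating exponentials.}
For $f(r) = e^{k\alpha r}$ with an integer $k \geq 1$, write
$$ c_l(f) = \gamma_{l,k} \frac{(k\alpha)^l}{l!} \quad (1 \leq l \leq 11), \qquad q_f(r) = \gamma_{12,k} \frac{(k\alpha)^{12}}{12!}.$$
The number $\gamma_{12,k}$ depends on $r$, and our bounds will hold for all $r \in [-1,1]$. The complete symmetric polynomials $h_i$ in the nodes $z_0, \dots, z_{11}$ satisfy
$$ \sum_{i \geq 0} h_i z^i = (1-z^2)^{-1}(1 - z^2/4)^{-2}(1 - z^2/16)^{-2}.$$
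Thus $h_i = 0$ for odd $i$, $h_2 = 13/8$, and $0 \leq h_i \leq (64/45)^2 < 2.03$.

For $j \geq 12$, the quotient of $r^j$ by $-w$ has the coefficients $h_i$. The absolute values of the non-leading coefficients of $w$ add up to less than $2.53$. So the remainder of this division has coefficients of size at most $5.2$. It also has the parity of $j$ and is divisible by $r^2$. For $2 \leq l \leq 11$ and $j \geq 12$ of the same parity, $\binom{j}{l} \geq 66$. Summing the exponential series gives
\begin{equation}\label{eq:g1}
  |\gamma_{l,k} - 1| \leq 0.08\,(\cosh k - 1) \qquad (1 \leq l \leq 11).
\end{equation}
For the top coefficient we have the exact formula $\gamma_{11,k} = \sum_i h_i (k\alpha)^i\, 11!/(11+i)!$. It shows that
\begin{equation}\label{eq:g2}
  1 \leq \gamma_{11,2} \leq \gamma_{11,3}, \qquad \gamma_{11,2} - \gamma_{11,1} \leq \frac{13}{8} \cdot \frac{3}{156} + 0.0011 < 0.0324.
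\end{equation}
By the Hermite--Genocchi formula, $\gamma_{12,k} = \EE\, e^{k\alpha\zeta}$ for a random variable $\zeta \in [-1,1]$ whose law depends only on $r$. Applying that formula to the monomials of degrees $13$ and $14$ gives $\EE\zeta = r/13$ and $\EE\zeta^2 = (r^2 + 13/8)/91 < 0.029$. Hence
\begin{equation}\label{eq:g3}
\begin{gathered}
  \gamma_{12,1} \geq e^{-1/13} > 0.925, \qquad \gamma_{12,2} \geq \gamma_{12,1}^2, \\
  0 < \gamma_{12,k} \leq 1 + k/13 + 0.029\,(e^k - 1 - k).
\end{gathered}
\end{equation}
For all $1 \leq l \leq 12$, \eqref{eq:g1} and \eqref{eq:g3} imply the cruder bounds
\begin{equation}\label{eq:g4}
  |\gamma_{l,k}| \leq 1.1\, e^{k-1} \quad (k \geq 1), \qquad |\gamma_{l,k}| \leq e^k/17 \quad (k \geq 4).
\end{equation}

\subsection{The linear term.}
Let $s_k = \EE S^{-k}$ and $\rho_k = s_k/s_1$. Since $S \geq m/e > 375$, we may expand $g$ in powers of $e^{\alpha r}/S$ and interpolate term by term. This gives $c_l(g) = s_1 B_l\, \alpha^l/l!$ and $q_g = s_1 B_{12}\, \alpha^{12}/12!$, where
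$$ B_l = \sum_{k \geq 1} (-1)^{k-1} k^{l-1} \gamma_{l,k}\, \rho_k.$$
The measure $\nu_*$ is symmetric with second moment $1/24$, so
$$ \EE S \leq e + m\Bigl(1 + \frac{\cosh 1 - 1}{24}\Bigr) \leq 1.026\,m.$$
Thus $s_1 \geq 1/(1.026\,m)$ and $(n-1)s_1 \geq 0.97$. By \eqref{eq:delta} and \eqref{eq:interp}, the first inequality in \eqref{eq:goal} follows once we know that $B_l \geq \beta_l$ for $l \leq 11$ and $-B_{12} \geq \beta_{12}$.

Jensen's inequality gives $S \geq m \exp(\frac{\alpha}{m} \sum_j r_j)$, and then Hoeffding's lemma gives $s_8 \leq m^{-8} e^{32/m}$. The sequence $s_k$ is log-convex with $s_0=1$, and therefore
$$ \rho_2 \geq \frac{1}{1.026\,m}, \qquad \rho_3 \geq \rho_2^2, \qquad \rho_k^{1/(k-1)} \leq \rho_8^{1/7} \leq \frac{1.0082}{m} \leq \frac{1}{1013} \quad (2 \leq k \leq 8).$$
As $S>375$, we also have $\rho_k \leq 1013^{-3}\, 375^{4-k}$ for all $k \geq 4$. By \eqref{eq:g4}, the terms with $k \geq 4$ contribute less than $0.004$ in absolute value to $B_l$ for $l \leq 11$. The same holds for the terms with $k \geq 5$ in $B_{12}$.

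For $l \leq 10$, the term $k=3$ is positive by \eqref{eq:g1}, and
$$ B_l \geq 0.956 - 1.221 \cdot \frac{2^{l-1}}{1013} - 0.004 \geq \beta_l.$$
For $l = 11$, note that $2^{10}\rho - 3^{10}\rho^2 \leq 0.9534$ for $0 \leq \rho \leq 1/1013$. By \eqref{eq:g2},
$$ B_{11} \geq \gamma_{11,1} - 0.9534\, \gamma_{11,2} - 0.004 \geq 0.0466 - 0.0324 - 0.004 \geq \beta_{11}.$$
In $-B_{12}$ the term $k=4$ is positive, and $\gamma_{12,3} \leq 1.7$. By \eqref{eq:g3},
$$ -B_{12} \geq 0.925 \Bigl( \frac{1846}{m} - 1 \Bigr) - \Bigl( \frac{554}{m} \Bigr)^2 - 0.004.$$
The right side is concave in $1/m$ and exceeds $0.05$ at $m = 1022$ and at $m = 1534$. Hence $-B_{12} \geq \beta_{12}$.

\subsection{The remainder.}
Let $\hat\eta_k(x) = \int e^{k\alpha r} \ud\eta_x$. We expand the logarithm in \eqref{eq:R} and use that $\eta_x$ has total mass zero. Since $T \geq 1021/e > 375$ and $(k+k'-1)!/(k!\,k'!) \leq 2^{k+k'-2}$, the double integral is at most
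$$ \sum_{k,k' \geq 1} \frac{(k+k'-1)!}{k!\,k'!} \frac{|\hat\eta_k(x)\, \hat\eta_{k'}(x)|}{T^{k+k'}} \leq \frac{H(x)^2}{T^2}, \qquad H(x) = \sum_{k \geq 1} 187^{1-k} |\hat\eta_k(x)|,$$
in absolute value. The mean of $\nu_* + \lambda\eta_x$ is $\lambda\ip{x,v}$. Jensen's inequality and Hoeffding's lemma give
$$ \EE\, T^{-2} \leq (n-3)^{-2} \exp\Bigl( 2\|v\| + \frac{2}{n-3} \Bigr).$$
Together with \eqref{eq:apriori}, this yields $|R(x)| \leq 0.68\, H(x)^2$.

Put $\omega_l = 1.1 \sum_{k \geq 1} k^l\, 68^{1-k}$. By \eqref{eq:interp}, \eqref{eq:apriori}, \eqref{eq:g4} and $0 \leq W_x \leq 1$,
$$ \|H\|_{L^2(\mu)} \leq \sum_{l=1}^{11} \omega_l \frac{\alpha^l}{l!} (0.3\, D_l)^{1/2} + \omega_{12} \frac{\alpha^{12}}{12!} W^{1/2}.$$
The sequence $\omega_l$ is increasing and log-convex, with $\omega_4 < 1.4$ and $\omega_{12} < 270$. Hence $\omega_l \leq 1.4 \cdot 2^{\max(l-4,0)}$ for $l \leq 12$. The Cauchy--Schwarz inequality now gives
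\begin{align*}
 \int H^2 \ud\mu &\leq \Bigl( 0.3 \sum_{l=1}^{11} \frac{\omega_l^2}{l!\, \beta_l} + \frac{\omega_{12}^2}{12!\, \beta_{12}} \Bigr) \mc{D} \\
 &\leq \bigl( 0.3\,(3.57 + 0.47 + 0.09) + 0.006 \bigr) \mc{D} \leq 1.25\, \mc{D},
\end{align*}
where the three inner numbers account for $l \leq 4$, $5 \leq l \leq 10$ and $l=11$. As $0.68 \cdot 1.25 = 0.85$, the second inequality in \eqref{eq:goal} holds as well. \qed

\section{Proof of Proposition~\ref{prop:uniform}}
\begin{proof}
For pair energies, optimality of $\sigma$ is equivalent to positive definiteness of the kernel up to a constant (see \cite{discrete}). We reduce to this situation. Let $\eta = \phi\sigma$ with $\phi$ bounded and of mean zero. In the polynomial $\varepsilon \mapsto \mc{E}(\sigma + \varepsilon\eta)$, the linear term vanishes by symmetry, and the coefficient of $\varepsilon^2$ is
\begin{multline*}
(n-1) \iint g(\ip{x,y}) \ud\eta(x) \ud\eta(y) \\
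+ \binom{n-1}{2} \EE \iint \log\bigl(T + e^{\alpha\ip{X,x}} + e^{\alpha\ip{X,y}}\bigr) \ud\eta(x) \ud\eta(y).
\end{multline*}
Here $g(r) = \EE\log(S + e^{\alpha r})$, and $S, T$ are as before with $r_j = \ip{X, Y_j}$ for independent uniform $X, Y_j$. The second term is nonpositive, because the formula $\log a = \int_0^\infty (e^{-s} - e^{-sa}) \ud s/s$ turns it into the negative of an integral of squares.

Suppose that the first term were nonnegative for every $\phi$. By weak approximation it would be nonnegative for every signed measure of mass zero, in particular for $\cos(k\vartheta) \ud\vartheta$ on a great circle. Thus
$$ g(\cos\vartheta) = \sum_{k \geq 0} a_k \cos(k\vartheta) \qquad \text{with } a_k \geq 0 \text{ for } k \geq 1.$$
The function $g$ is holomorphic near the whole real line. The series $G(z) = \sum_{k \geq 1} a_k z^k$ therefore has radius of convergence greater than $1$, and the identity
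$$ G(z) = 2g\Bigl( \frac{z + 1/z}{2} \Bigr) - 2a_0 - G(1/z)$$
continues it analytically along $(1,\infty)$. By Pringsheim's theorem, a power series with nonnegative coefficients and finite radius of convergence $\varrho$ is singular at $\varrho$. So $G$ is entire. The same identity gives $G(z) = O(z)$ as $z \to +\infty$, whence $a_k = 0$ for $k \geq 2$. Then $g$ is affine on $[-1,1]$, which is impossible because $g'' > 0$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{awasthi} P. Awasthi, N. Dikkala and P. Kamath, \emph{Do more negative samples necessarily hurt in contrastive learning?}, ICML 2022.

\bibitem{bannai} E. Bannai and N. J. A. Sloane, \emph{Uniqueness of certain spherical codes}, Canad. J. Math. 33 (1981), 437--449.

\bibitem{benedetto} J. Benedetto and M. Fickus, \emph{Finite normalized tight frames}, Adv. Comput. Math. 18 (2003), 357--385.

\bibitem{discrete} D. Bilyk, A. Glazyrin, R. Matzke, J. Park and O. Vlasiuk, \emph{Energy on spheres and discreteness of minimizing measures}, J. Funct. Anal. 280 (2021); arXiv:1908.10354.

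\bibitem{pframe} D. Bilyk, A. Glazyrin, R. Matzke, J. Park and O. Vlasiuk, \emph{Optimal measures for $p$-frame energies on spheres}, Rev. Mat. Iberoam. 38 (2022), 1129--1160.

\bibitem{boyvalenkov} P. Boyvalenkov and D. Danev, \emph{Uniqueness of the 120-point spherical 11-design in four dimensions}, Arch. Math. 77 (2001), 360--368.

\bibitem{chen} T. Chen, S. Kornblith, M. Norouzi and G. Hinton, \emph{A simple framework for contrastive learning of visual representations}, ICML 2020.

\bibitem{cohn} H. Cohn and A. Kumar, \emph{Universally optimal distribution of points on spheres}, J. Amer. Math. Soc. 20 (2007), 99--148.

\bibitem{dgs} P. Delsarte, J.-M. Goethals and J. J. Seidel, \emph{Spherical codes and designs}, Geom. Dedicata 6 (1977), 363--388.

\bibitem{koromilas} P. Koromilas, G. Bouritsas, T. Giannakopoulos, M. Nicolaou and Y. Panagakis, \emph{Bridging mini-batch and asymptotic analysis in contrastive learning: from InfoNCE to kernel-based losses}, ICML 2024; arXiv:2405.18045.

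\bibitem{lu} J. Lu and S. Steinerberger, \emph{Neural collapse with cross-entropy loss}, arXiv:2012.08465.

\bibitem{nguyen} T. Nguyen, S. Aeron, D. R. Brown III and P. Ishwar, \emph{Optimal representations for generalized contrastive learning with imbalanced datasets}, arXiv:2605.11291.

\bibitem{oord} A. van den Oord, Y. Li and O. Vinyals, \emph{Representation learning with contrastive predictive coding}, arXiv:1807.03748.

\bibitem{papyan} V. Papyan, X. Y. Han and D. Donoho, \emph{Prevalence of neural collapse during the terminal phase of deep learning training}, Proc. Natl. Acad. Sci. USA 117 (2020), 24652--24663.

\bibitem{wang} T. Wang and P. Isola, \emph{Understanding contrastive representation learning through alignment and uniformity on the hypersphere}, ICML 2020; arXiv:2005.10242.

\bibitem{yudin} V. A. Yudin, \emph{The minimum of potential energy of a system of point charges}, Discrete Math. Appl. 3 (1993), 75--81.

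\end{thebibliography}

\end{document}
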